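# The exchange rate between weight size and hidden units in deep Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far large weights can replace hidden units in Gaussian radial-basis-function networks of any depth. To approximate a kink or a jump within $\varepsilon$ using weights bounded by $B\ge\varepsilon^{-C}$, the necessary and sufficient number of units is of order $\log\bigl(2+\log(1/\varepsilon)/\log\log B\bigr)$. For $L\ge2$ hidden layers of fixed width $W$, the best error for $|x|$ decreases only as a power of $\log B$. The exponent is $2(W/2)^{L-1}$ up to lower order terms in $W$, and is exactly $W$ when $L=2$ and $W\ge4$. We also characterize the continuous functions of several variables that Gaussian networks of fixed size approximate with polynomial weights. They are the functions obtained from polynomials by sums, products and the map $g\mapsto e^{-g^2}$. Every other function, including $|x|$ and $e^x$, requires weights $\exp(\varepsilon^{-c})$ at every fixed size.

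**Keywords.** Radial-basis-functions, deep networks, size of weights, lower bounds, harmonic measure, o-minimality.

## 1 Introduction

The error of a feedforward network can be reduced by adding hidden units or by allowing larger weights. Girosi and Poggio [6] observed that for some functions the second method alone achieves every accuracy. One would like to know the rate at which one resource can be exchanged for the other.

Kůrková [8] studied this trade-off for one hidden layer. She showed that derivatives of a unit with respect to its parameters are limits of networks of fixed size. She also gave a converse for "balanced" sequences of networks, whose output weights grow polynomially, under an independence hypothesis on the unit. She proposed using such results to compare different numbers of layers, and to compare local units (Gaussians) with non-local ones (sigmoidal perceptrons).

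Petersen, Raslan and Voigtlaender [13] later showed that sets of networks of fixed size are usually not closed, so that weights must diverge. Mahan, King and Cloninger [10] asked how the speed of divergence depends on the activation, the target and the architecture, and treated the derivative of the activation as a target. Zhang, Lu and Zhao [19] simulated the function $\max(x,0)$ at fixed size with many activations. Bounds involving both resources are known for classes of functions [9, 14], but worst-case lower bounds do not apply to a given function such as $|x|$. The number of Gaussians needed for cusps in a single layer is studied in [20]. To our knowledge, no matching bounds in both resources were known for an explicit function and deep Gaussian networks.

In this paper we obtain such bounds. With a fixed number of Gaussian units, arranged in any number of layers, a kink or a jump requires exponentially large weights, whereas perceptrons need only polynomial weights. We find the order of the number of units needed for each bound on the weights, and the leading term of the exponent at each depth. We then describe all continuous functions for which polynomial weights suffice. This is a counterpart of Kůrková's characterization that holds for arbitrary depth and assumes nothing about convergence of the parameters.

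The lower bounds come from examining the network at all distances from the singular point. At most distances, each Gaussian unit is either negligible or bounded on a complex disc of that radius. The network then behaves like a single holomorphic function, which cannot follow two different formulas on the two sides. We control the remaining distances by a form of Beurling's minimum modulus estimate [2], and count patterns of units as one counts the linear pieces of a ReLU network [16]. Our constructions repeatedly compress the range of distances, in the spirit of the composed Zolotarev functions of Boullé, Nakatsukasa and Townsend [3].

Section 2 fixes notation. Section 3 estimates the number of units when the weights are bounded, and section 4 estimates the weights when the architecture is fixed. Section 5 characterizes approximation with polynomial weights and compares Gaussians with perceptrons. Section 6 lists what remains open. The proofs are collected in section 7.

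## 2 Gaussian networks with bounded weights

Let $\gamma(t)=e^{-t^2}$, and let $\vartheta$ be the Heaviside function. A *Gaussian network* on $\mathbb R^d$ has $L$ hidden layers, of widths $W_1,\dots,W_L$. A hidden unit $u$ computes
$$h_u=\exp(-Q_u),\qquad Q_u=\|A_u(1,\mathbf x,\mathbf h)\|^2,$$
where $A_u$ is a real matrix and $\mathbf h$ lists the outputs of all units in earlier layers. The output $F$ of the network is an affine function of $\mathbf x$ and of all the $h_u$. We write
$$N=\sum_{l=1}^L W_l\ge1,\qquad P=\prod_{l=1}^L(W_l+1)\le2^N .$$

This model contains the radial units $\gamma(b\|\mathbf x-\mathbf v\|)$, compositions of radial-basis-function networks as in [12], and multilayer perceptrons with activation $\gamma$. Our lower bounds therefore apply to all of these.

The *weights are bounded by $B$* if every $A_u$ and the vector of output coefficients have Euclidean (Frobenius) norm at most $B$. We always take $B\ge16$. An orthogonal transformation lets us assume that $A_u$ has no more rows than columns. Bounding the individual entries instead would change $B$ by a factor of at most $d+N+1$.

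For $1\le p\le\infty$, let $E_p(f;L,W,B)$ be the least $\mathcal L_p$-distance from $f$ to a network with at most $L$ hidden layers, widths at most $W$ and weights bounded by $B$. In sections 3 and 4 the domain is $[-1,1]$.

A bounded measurable function $f$ on $[-1,1]$ has a *break of order $k\ge0$* if, for some $r_0\in(0,1]$, there are functions $g_-$ and $g_+$, holomorphic near the disc $|z|\le r_0$, such that

- $f=g_-$ on $[-r_0,0)$ and $f=g_+$ on $(0,r_0]$;
- $g_+-g_-$ vanishes at $0$ to order exactly $k$.

If $r_0=1$ and $g_\pm$ are polynomials of degree at most $D$, we call $f$ a *two-piece polynomial of degree $D$*. Examples are $\vartheta$, with $k=0$, and $|x|$ and $\max(x,0)$, with $k=1$. We put $\beta=k+1/p$ and assume $\beta>0$, which excludes only uniform approximation of a jump.

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 The number of hidden units for a given size of weights

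The first result holds for all architectures and all bounds on the weights.

**Theorem 3.1** *Let $f$ have a break. There are $C,\varepsilon_0>0$, depending only on $f$, such that every Gaussian network $F$ with weights bounded by $B$ and $\|F-f\|_1\le\varepsilon\le\varepsilon_0$ satisfies*
$$\log\frac1\varepsilon\le C\,P\,\log\Bigl(N\log\frac B\varepsilon\Bigr).$$

The obstruction is already present at constant accuracy, when two classes have to be separated across a small margin.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$, and let $F$ be a Gaussian network with weights bounded by $B$ such that $|F(x)-\vartheta(x)|\le\frac1{10}$ for $\delta\le|x|\le1$. Then $\log(1/\delta)\le C\,P\log(N\log B)$.*

One sigmoidal perceptron performs this task with a weight of order $1/\delta$. A Gaussian network of any fixed size needs $B\ge\exp(\delta^{-c})$ for small $\delta$.

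When the depth is unrestricted, Theorem 3.1 gives the right order for the number of units.

**Theorem 3.3** *Let $f$ be a two-piece polynomial. Let $N_p(f;\varepsilon,B)$ be the least number of hidden units in a Gaussian network with weights bounded by $B$ and $\mathcal L_p$-error at most $\varepsilon$. There are $c,C,\varepsilon_0>0$, depending only on $f$ and $p$, such that for all $\varepsilon\le\varepsilon_0$ and $B\ge\varepsilon^{-C}$*
$$c\log\Bigl(2+\frac{\log(1/\varepsilon)}{\log\log B}\Bigr)\le N_p(f;\varepsilon,B)\le C\log\Bigl(2+\frac{\log(1/\varepsilon)}{\log\log B}\Bigr).$$

With polynomial weights the number of units is thus of order $\log\log(1/\varepsilon)$. It becomes bounded only when $B$ is exponential in a power of $1/\varepsilon$.

## 4 The size of weights for a given number of hidden units

By Theorem 3.1, the error of a fixed architecture cannot decrease faster than a power of $1/\log B$. To identify the power, let $\underline\alpha(L,W)$ and $\overline\alpha(L,W)$ be the lower and upper limits, as $B\to\infty$, of
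$$\frac{\log\bigl(1/E_p(f;L,W,B)\bigr)}{\beta\,\log\log B}.$$

**Theorem 4.1** *Let $L\ge2$, let $f$ be a two-piece polynomial of degree $D$, and let $W\ge2D+2$. Then*
$$W\lfloor W/2\rfloor^{L-2}\le\underline\alpha(L,W)\le\overline\alpha(L,W)\le W(W/2)^{L-2}+C_LW^{L-2},$$
*where $C_L$ depends only on $L$ and $C_2=0$. The upper bound holds for every $W$ and every function with a break.*

For two hidden layers the bounds coincide. For example, if $W\ge4$ then
$$E_\infty(|x|;2,W,B)=(\log B)^{-W+o(1)} .$$
Equivalently, the least weights that give accuracy $\varepsilon$ are $\exp(\varepsilon^{-1/W+o(1)})$. For large $W$, each further layer multiplies the exponent by $W/2+O_L(1)$.

The factor $1/2$ has a simple source. To magnify a small neighbourhood of the break for the next layer, one needs a local function that vanishes at the break. A Gaussian does not vanish, so two are required. The proof shows that no other arrangement avoids this cost.

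## 5 Polynomial weights for local and non-local units

Let $\mathcal G_d$ be the smallest ring of functions on $\mathbb R^d$ that contains the real polynomials and contains $\gamma\circ g$ whenever it contains $g$. It includes the products of polynomials and Gaussians that arise in [8, Theorem 5.2].

**Theorem 5.1** *Let $d$ be a positive integer and $f$ a continuous function on $[0,1]^d$. The following are equivalent.*

*(i) $f$ is the restriction of a function in $\mathcal G_d$.*

*(ii) There are $L,W,C$ such that $E_\infty(f;L,W,\varepsilon^{-C})\le\varepsilon$ for all small $\varepsilon$.*

*(iii) There are $L,W$ and sequences $\varepsilon_n\to0$ and $B_n$ such that $E_\infty(f;L,W,B_n)\le\varepsilon_n$ and $\log\log B_n=o(\log(1/\varepsilon_n))$.*

So there is a gap between polynomial and exponential growth. Every member of $\mathcal G_d$ is entire and grows at most polynomially on $\mathbb R^d$, which gives the examples in the next statement.

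**Corollary 5.2** *Let $f$ be continuous on $[0,1]^d$ and not the restriction of a function in $\mathcal G_d$. For every $L$ and $W$ there is $c>0$ such that, for small $\varepsilon$, $E_\infty(f;L,W,B)\le\varepsilon$ implies $B\ge\exp(\varepsilon^{-c})$. This applies to every continuous $f$ that is not the restriction of an entire function, and also to $e^x$.*

The function $e^x$ is a limit of single Gaussians, since $e^{a^2}\gamma(\frac x{2a}-a)=\exp(x-\frac{x^2}{4a^2})$. The exponentially large coefficient in this formula cannot be avoided by adding any fixed number of units or layers.

Perceptrons behave differently. Let $\lambda$ be the logistic sigmoid. Then $h^{-1}\lambda(x+\log h)=e^x+O(h)$. A two-piece polynomial is within $O(t^{-\beta})$ of $g_-+(g_+-g_-)\lambda(tx)$ in $\mathcal L_p$. The latter is a polynomial in $x$ and $\lambda(tx)$, so the usual finite differences (see [8, section 3]) approximate it at fixed size with polynomial weights. On these functions, local units therefore need exponentially larger weights than non-local ones, at every fixed depth and width.

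## 6 Discussion

For functions with a break, the size of the weights enters the attainable accuracy through $\log\log B$, multiplied by a factor that depends on the architecture. Adding hidden units, and especially layers, is therefore far more effective for Gaussian networks than enlarging their weights.

Two quantitative questions remain. We have not found the lower order terms in Theorem 4.1 for $L\ge3$. Also, that theorem fixes $W$ before letting $B$ grow. When the two grow together at fixed depth, Theorem 3.1 has the factor $W^L$ while our construction achieves $W^{L-1}$, and we do not know the right power.

## 7 Proofs

Let $\mathbb D_t=\{z\in\mathbb C:|z|\le t\}$ and $\operatorname{osc}(g,t)=\max_{\mathbb D_t}|g-g(0)|$. For entire $g$, the Schwarz lemma shows that
$$\operatorname{osc}(g,t)/t\ \text{ is non-decreasing in }t. \tag{7.1}$$
Let $\mu$ be the measure $dx/|x|$ on $\mathbb R$.

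For a set $\Omega$ of hidden units, the *pruned network* is obtained by replacing the output of each unit outside $\Omega$ by $0$. Its functions are denoted by $F^\Omega$, $Q_u^\Omega$ and $h_u^\Omega$. They extend to entire functions, and $Q_u^\Omega\ge0$ at real points. The function $Q^\Omega_u$ is defined also for $u\notin\Omega$, and depends only on the part of $\Omega$ in layers before $u$. When $d=1$ we put
$$\sigma_u^\Omega=\max\{t\le1:\operatorname{osc}(Q_u^\Omega,t)\le1\}.$$
If $\sigma_u^\Omega<1$, the oscillation at this radius equals $1$. Throughout, $M=4NB$.

**Lemma 7.1** *If $\mathbf x$ is real and $Q_u^\Omega(\mathbf x)\ge T$ for all $u\notin\Omega$, then $|F(\mathbf x)-F^\Omega(\mathbf x)|\le M^Le^{-T}$.*

**Proof.** Let $\Delta_l$ be the maximum of $|h_u(\mathbf x)-h_u^\Omega(\mathbf x)|$ over the first $l$ layers, with $\Delta_0=0$. The map $\mathbf q\mapsto\exp(-\|\mathbf q\|^2)$ is $1$-Lipschitz, so $\Delta_l\le B\sqrt N\Delta_{l-1}+e^{-T}$. Hence $\Delta_L\le M^{L-1}e^{-T}$, and the outputs differ by at most $B\sqrt N\Delta_L$. □

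The next lemma is a weak form of Beurling's estimate [2].

**Lemma 7.2** *Let $g$ be holomorphic near $\mathbb D_R$, and let $0<r\le R$ and $m>0$. Suppose that $\max_{\mathbb D_r}|g|\ge3m$ and $\max_{\mathbb D_R}|g|\le mH$. Then the set $Z=\{x\in\mathbb R:r\le|x|\le R,\ |g(x)|\le m\}$ satisfies $\mu(Z)\le C(1+\log\log H)$, where $C$ is absolute.*

**Proof.** The function $v=\log^+(|g|/m)$ is subharmonic and vanishes on $Z$. Put $v^*(t)=\max_{\mathbb D_t}v$ and $\omega(t)=\mu(Z\cap\{t\le|x|\le2t\})$. Then $v^*(r)\ge1$ and $v^*(R)\le\log H$.

Let $4t\le R$, and consider the arc $|z|=t$, $\pi/4\le\arg z\le3\pi/4$. For poles on this arc, the Poisson kernel of the upper half of $\mathbb D_{4t}$ is at least $c/t$ on $[-2t,2t]$. Hence $v\le(1-c\,\omega(t))v^*(4t)$ on the arc. In $\mathbb D_t$, the arc has harmonic measure at least $1/12$ from every point of $\mathbb D_{t/2}$. With a smaller absolute $c$ we obtain
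$$v^*(t/2)\le e^{-c\,\omega(t)}v^*(4t).$$

Apply this to $t_j=2^{-j}R$ for all $j\ge2$ with $t_j\ge2r$. Along each residue class of $j$ modulo $3$ the inequalities telescope. Thus $\sum_j\omega(t_j)\le3c^{-1}\log\log H$. The part of $Z$ not counted in this sum has measure at most $2\log8$. □

**Lemma 7.3** *Let $f$ have a break, with data $g_\pm$ and $r_0$. Let $0<\delta<r_0$ and $0<\eta\le\frac12$, and let $F$ have weights bounded by $B$. Suppose that on $\{\delta\le|x|\le r_0\}$ we have $|g_+-g_-|>8\eta$ everywhere, and $|F-f|\le\eta$ outside a set $Y$ with $\mu(Y)\le1$. Then*
$$\log(r_0/\delta)\le CP\Lambda,\qquad\text{where }\Lambda=\log\bigl(N\log(B/\eta)\bigr)$$
*and $C$ depends only on $\max_{\mathbb D_{r_0}}|g_+|$.*

**Proof.** For $0<t\le1$ define $\Omega(t)$ layer by layer: $u\in\Omega(t)$ if and only if $t\le\sigma_u^{\Omega(t)}$. All outputs $h^{\Omega(t)}_u$ are bounded by $e$ on $\mathbb D_t$. Consequently
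$$|Q_u^{\Omega(t)}|\le M^2\ \text{ for all }u,\qquad|F^{\Omega(t)}|\le M\qquad\text{on }\mathbb D_t. \tag{7.2}$$

Put $P_l=\prod_{i\le l}(W_i+1)$. By induction, $(0,1]$ splits into at most $P_l$ intervals $(r,R]$ on which the part of $\Omega(t)$ in the first $l$ layers is constant. Indeed, each unit of layer $l$ cuts each interval of level $l-1$ at most once.

Let $T=\log(M^L/\eta)$. Let $X$ be the set of $x$ with $0<|x|\le1$ such that $Q_u^{\Omega(|x|)}(x)<T$ for some $u\notin\Omega(|x|)$. By Lemma 7.1,
$$|F(x)-F^{\Omega(|x|)}(x)|\le\eta\qquad\text{for }x\notin X. \tag{7.3}$$

To estimate $\mu(X)$, fix a unit $u$ of layer $l$ and an interval $(r,R]$ of level $l-1$. On this interval $Q=Q_u^{\Omega(t)}$ and $\sigma=\sigma_u^{\Omega(t)}$ do not depend on $t$. The contribution of this pair to $X$ lies in $\{\sigma<|x|\le R:|Q(x)|\le T\}$. The part with $|x|\le6T\sigma$ has measure at most $2\log(6T)$. If $6T\sigma<R$, then (7.1) gives $\operatorname{osc}(Q,6T\sigma)\ge6T$, so $|Q|$ reaches $3T$ on $\mathbb D_{6T\sigma}$. By (7.2) and Lemma 7.2, the remaining part has measure at most $C(1+\log\log M^2)$. There are at most $\sum_lW_lP_{l-1}=P-1$ pairs, so $\mu(X)\le CP\Lambda$.

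Call $t\in(\delta,r_0]$ *good* if neither $t$ nor $-t$ belongs to $X\cup Y$. Fix an interval $(r,R]$ of level $L$, with its set $\Omega$, and put $g=F^\Omega-g_+$. For every good $t$ in this interval, (7.3) gives
$$|g(t)|\le2\eta,\qquad|g(-t)|>6\eta .$$
Apply Lemma 7.2 with $m=2\eta$, outer radius $\min(R,r_0)$, and inner radius any good point of the interval. Letting this point decrease to the infimum of the good points and using (7.2), we find that the good points of the interval have measure at most $C\Lambda$. Summing over the intervals,
$$\log(r_0/\delta)\le CP\Lambda+\mu(X)+\mu(Y)\le CP\Lambda .\qquad\square$$

**Proof of Theorem 3.1.** Decrease $r_0$ so that $|g_+(x)-g_-(x)|\ge c|x|^k$ for $|x|\le r_0$. Take $\eta=\sqrt\varepsilon$ and $\delta=\varepsilon^{1/(2k+4)}$. For small $\varepsilon$ we have $c\delta^k>8\eta$. The set where $|F-f|>\eta$ has Lebesgue measure at most $\sqrt\varepsilon$, so its part in $|x|\ge\delta$ has $\mu$-measure at most $1$. Lemma 7.3 applies. □

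**Proof of Theorem 3.2.** Apply Lemma 7.3 with $g_-=0$, $g_+=1$, $r_0=1$ and $\eta=\frac1{10}$. □

All our upper bounds on the error for two-piece polynomials come from one construction.

**Lemma 7.4** *Let $f$ be a two-piece polynomial of degree $D$. Let $K\ge1$ and $0<\rho,h<1$, and let $m,w\ge1$ and $j\ge0$ be integers. Put $\delta_0=\rho^w$ and $\delta_{i+1}=(2m\delta_i)^m$, and suppose that $2m\delta_i<1$ for $i<j$. Then there is a Gaussian network with $j$ layers of width $2m$, followed by layers of widths $w$ and $2D+2$, such that*
$$\|F-f\|_p\le C\bigl(\delta_j^\beta+w^2e^{-K\rho}+h\bigr).$$
*Its weights are bounded by $Cw\max(e^K,h^{-D},\sqrt K/\delta_0,1/\delta_1,\dots,1/\delta_j)$. The constant $C$ depends only on $f$.*

**Proof.** The function $\varphi(y)=\gamma(y-1)-\gamma(y+1)=2e^{-1-y^2}\sinh2y$ has the sign of $y$. It satisfies $|\varphi|\le1$, and $\varphi(y)\ge y/2$ on $[0,1]$. For $i<j$ put $r=2m\delta_i$ and
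$$\Phi_i(y)=\frac1m\sum_{a=0}^{m-1}\varphi(y/r^a).$$
This is one layer of $2m$ units, and it maps $[-1,0]$ into itself. If $r^m\le y\le1$, then some $y/r^a$ lies in $[r,1]$. So $\Phi_i$ maps $[\delta_{i+1},1]$ into $[\delta_i,1]$. Therefore $v=\Phi_0\circ\dots\circ\Phi_{j-1}(x)$ satisfies $v\le0$ for $x\le0$, and $\rho^w\le v\le1$ for $x\ge\delta_j$.

The next layer computes
$$S=e^{K-K\rho/2}\sum_{a=0}^{w-1}\gamma\bigl(\sqrt K(y_a-1)\bigr)=e^{-K\rho/2}\sum_{a=0}^{w-1}e^{Ky_a(2-y_a)},\qquad y_a=v/\rho^a .$$
For $x\le0$ we have $S\le we^{-K\rho/2}$. For $x\ge\delta_j$ some $y_a$ lies in $[\rho,1]$, so $S\ge e^{K\rho/2}$. Thus $\gamma(S)$ is within $w^2e^{-K\rho}$ of $1$ on $[-1,0]$, and within $e^{-K\rho}$ of $0$ on $[\delta_j,1]$. Since $|g_+-g_-|\le C|x|^k$, the function $g_++(g_--g_+)\gamma(S)$ is within $C(\delta_j^\beta+w^2e^{-K\rho})$ of $f$ in $\mathcal L_p$.

The matrix $(\gamma^{(i)}(-a))_{0\le i,a\le D}$ is invertible, because $\gamma^{(i)}/\gamma$ is a polynomial of degree exactly $i$. By Taylor's formula, each of $g_+$ and $g_--g_+$ is within $Ch$ of a combination of the functions $\gamma(hx-a)$, $0\le a\le D$, with coefficients $O(h^{-D})$. So we let the last layer consist of the units $\gamma(hx-a)$ and $\exp(-S^2-(hx-a)^2)$. The bound on the weights can be read from these formulas. □

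**Proof of Theorem 3.3.** Let $B\ge1/\varepsilon$. Theorem 3.1 and $P\le2^N$ give $\log(1/\varepsilon)\le C\,3^N\log\log B$. Since $N\ge1$, the lower bound follows.

For the upper bound use Lemma 7.4 with
$$w=1,\quad m=2,\quad h=c\varepsilon,\quad K=\tfrac12\log B,\quad\rho=n/K,\qquad\text{where }n=\log(1/h).$$
If $B\ge\varepsilon^{-C}$ with $C$ large, then $\rho\le1/256$. Since $16\delta_{i+1}=(16\delta_i)^2$, we have $\delta_i\le\rho^{2^{i-1}}$. Let $j$ be least with $\delta_j^\beta\le h$. The error is at most $\varepsilon$ when $c$ is small. If $j\ge1$ then $\delta_j\ge h^{2/\beta}$, so the weights are bounded by $B$ when $C$ is large.

The network has $4j+2D+3$ units, and $2^j\le C(1+n/\log(K/n))$. If $K\ge n^2$, then $\log(K/n)\ge\frac12\log K$. If $K<n^2$, then $n\le C(n/\log K)^2$. In both cases $j\le C\log(2+n/\log K)$. □

The remaining proofs use the structure $\mathbb R_{\rm an,exp}$, the real field with the exponential and all restricted analytic functions. "Definable" refers to this structure. It is o-minimal and has analytic cell decomposition [5]. In particular, the sets in a definable family have a uniformly bounded number of connected components, and definable choice is available.

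Call a function *$n$-tame on $\mathbb D_R$* if it is obtained from $z$ and complex constants by at most $n$ operations. Each operation is a sum, a product, or the exponentiation of a function $g$ with $\operatorname{osc}(g,R)\le n$. A sequence is *tame* if its terms are $n$-tame for one $n$. For functions write $\|g\|=\max_{\mathbb D_1}|g|$. The passage from valency to growth in the next lemma is classical; see [15].

**Lemma 7.5** *Let $R>1$. Every tame sequence of non-zero functions $g$ on $\mathbb D_R$ has a subsequence along which $g/\|g\|$ converges locally uniformly in $|z|<R$. The limit has only finitely many zeros in $[-1,1]$.*

**Proof.** Write each exponential as $e^{g(0)}\exp(g-g(0))$, and treat $g(0)$ and $e^{g(0)}$ as further constants. Only the restriction of the complex exponential to $\mathbb D_n$ is then used. So the $n$-tame functions lie in a definable family, and there is $v$ such that each non-constant one takes every value at no more than $v$ points of $|z|<R$. By Rouché's theorem the same bound holds with multiplicities.

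Cartwright's theorem [7, chapter 2] states that a function $\sum a_iz^i$ that is $v$-valent in the unit disc is bounded by $C_v\max_{i\le v}|a_i|\,(1-|z|)^{-2v}$. After rescaling, this and Cauchy's estimates show that the functions $g/\|g\|$ are locally uniformly bounded in $|z|<R$. Montel's theorem gives a convergent subsequence. Its limit has norm $1$, so it is not identically zero. □

**Proof of Theorem 4.1.** For the first inequality use Lemma 7.4 with $w=W$, $m=\lfloor W/2\rfloor$, $j=L-2$, $K=\frac12\log B$, $\rho=(\log K)^2/K$ and $h=e^{-K\rho}$. Then $\delta_j=K^{-Wm^{L-2}+o(1)}$, while $h$ decreases faster than every power of $K$. For large $B$ the weights are bounded by $B$.

For the last inequality let $0<s^*<\overline\alpha(L,W)$, and now write $K=\log B$. There is a sequence of networks with $L$ layers of width $W$, with $B\to\infty$ and $\|F-f\|_p\le K^{-\beta s^*}$. We suppress its index and pass to subsequences freely.

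For each of the finitely many pairs $(u,\Omega)$ we may assume that
$$s_u^\Omega=\lim\frac{\log(1/\sigma_u^\Omega)}{\log K}\in[0,\infty]$$
exists. We may also assume that $Q_u^\Omega(0)\le K^2$ holds either always or never. In the first case we call $u$ *centred* for $\Omega$.

For $s>0$ define a set $\Omega(s)$ of units of the first $L-1$ layers, layer by layer: $u\in\Omega(s)$ if $u$ is centred for $\Omega(s)$ and $s_u^{\Omega(s)}<s$. Call $s$ *critical* if some unit $u$ of these layers is centred for $\Omega(s)$ and
$$s_u^{\Omega(s)}-1\le s\le s_u^{\Omega(s)}.$$

*Step 1: every $s\in(0,s^*)$ is critical.* Suppose that $s$ is not. Put $\rho=K^{-s}$, and regard all functions as functions of $z=x/\rho$. Let $\Omega$ consist of $\Omega(s)$ and the whole last layer. Units of $\Omega(s)$ eventually have $\sigma_u^\Omega\ge3\rho$, so all the $Q_u^\Omega$ are tame on $\mathbb D_3$.

If $u\notin\Omega$, then either $Q_u^\Omega(0)>K^2$ or $s_u^\Omega>s+1$. In both cases $\|Q_u^\Omega\|/K\to\infty$, by (7.1) in the second. By Lemma 7.5, $Q_u^\Omega/K\to\infty$ almost everywhere on $[-1,1]$. Lemma 7.1 then gives $F-F^\Omega=o(\rho^k)$ almost everywhere.

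In the variable $z$, the $\mathcal L_p$-norm of $(F-f)/\rho^k$ on $[-1,1]$ is at most $\rho^{-\beta}K^{-\beta s^*}$, which tends to $0$. Let $\pi_\pm$ be the Taylor polynomials of $g_\pm$ of degree $k$, evaluated at $\rho z$. Along a subsequence, almost everywhere,
$$F^\Omega=\pi_++o(\rho^k)\ \text{ on }(0,1),\qquad F^\Omega=\pi_-+o(\rho^k)\ \text{ on }(-1,0). \tag{7.4}$$

Consider the functions $Q_u^\Omega$ of the last layer, together with the zero function. We may assume that the oscillation on $\mathbb D_2$ of the difference of any two is either bounded or tends to infinity. Boundedness defines an equivalence relation. Collecting equivalent terms, we get
$$F^\Omega=G+\sum_iH_ie^{-Q_i}.$$
Here $G$ and the $H_i\not\equiv0$ are tame on $\mathbb D_2$. The oscillations on $\mathbb D_2$ of all $Q_i$, and of all $Q_i-Q_{i'}$ with $i\ne i'$, tend to infinity.

Since $\|\pi_+-\pi_-\|=c\rho^k$, we may assume by symmetry that $\nu=\|\pi_+-G\|\ge c\rho^k/2$. By (7.4) and Lemma 7.5, the sum
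$$\frac1\nu\sum_iH_ie^{-Q_i}=\sum_i\frac{H_i}{\|H_i\|}\,e^{\psi_i},\qquad\psi_i=\log\frac{\|H_i\|}\nu-Q_i,$$
has a finite non-zero limit almost everywhere on $(0,1)$. In particular the sum is not empty.

Each $H_i/\|H_i\|$ also has a finite non-zero limit almost everywhere. The functions $\psi_i$ and $\psi_i-\psi_{i'}$ are real on the real axis, tame on $\mathbb D_3$, and their maximum moduli on $\mathbb D_2$ tend to infinity. By Lemma 7.5 they tend to $+\infty$ or $-\infty$ at almost every point of $(0,1)$. At such a point one term dominates the sum, and its modulus tends to $0$ or to $\infty$. This is a contradiction.

*Step 2: windows.* We construct open intervals, called *windows of level $l$*, for $0\le l\le L-2$. On each of them the part of $\Omega(s)$ in the first $l$ layers is constant. The only window of level $0$ is $(0,s^*)$.

Let $J$ be a window of level $l-1$, and $u$ a unit of layer $l$. The number $s_u=s_u^{\Omega(s)}$ and the property of being centred do not depend on $s\in J$. Call $u$ *active in $J$* if it is centred and $[s_u-1,s_u]$ meets $J$.

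Let $u_1,\dots,u_m$ be the centred units of layer $l$ with $s_u\in J$. They are all active in $J$. Order them so that the numbers $b_i=s_{u_i}$ are non-decreasing. These numbers cut $J$ into open intervals $J_0,\dots,J_m$, some possibly empty. The *children* of $J$ are $J_0$ and the intervals $J_i\cap(b_i+3,\infty)$ for $1\le i\le m$. All children together form the windows of level $l$.

We claim that *no unit $u$ of layer $l+1$ is active in two consecutive children of $J$.* Suppose that $u$ is active in children $i-1$ and $i$. Let $\Omega$ and $\Omega'=\Omega\cup\{u_i\}$ be the corresponding sets in the first $l$ layers. Write $Q_u^\Omega=\|\mathbf q\|^2$ and $Q_u^{\Omega'}=\|\mathbf q'\|^2$ on the real axis. Then $\mathbf q'=\mathbf q+\mathbf a h$, where $h=h_{u_i}^{\Omega'}$ and $\mathbf a$ is a column of $A_u$. Since $u$ is centred for both sets, $\|\mathbf a\|h(0)\le2K$.

Put $\rho=K^{-b_i-1}$. Activity in child $i-1$ gives $s_u^\Omega<b_i+1$, so eventually $\|\mathbf q\|^2\le K^2+1$ on $[-\rho,\rho]$. Since $s_{u_i}=b_i$, also $h\le e\,h(0)$ there. Hence $Q_u^{\Omega'}\le49K^2$ on $[-\rho,\rho]$.

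Every $u'\in\Omega'$ has $s_{u'}^{\Omega'}\le b_i$, so $Q_u^{\Omega'}(\rho z)$ is tame on $\mathbb D_3$. By Lemma 7.5, its maximum modulus on $\mathbb D_1$ is at most a constant times its maximum on $[-1,1]$. Thus $\operatorname{osc}(Q_u^{\Omega'},\rho)\le CK^2$. By (7.1), $\sigma_u^{\Omega'}\ge\rho/(CK^2)$, and so $s_u^{\Omega'}\le b_i+3$. Then $u$ is not active in child $i$, which proves the claim.

*Step 3: counting.* Let $n_l$ be the number of windows of level $l$. Let $a_l$ be the number of pairs $(u,J)$ in which $u$ is a unit of layer $l$ that is active in the window $J$ of level $l-1$. By the claim, a unit is active in at most $m/2+1$ of the $m+1$ children of a window. Therefore
$$n_0=1,\qquad a_1\le W,\qquad n_l\le n_{l-1}+a_l,\qquad a_{l+1}\le W\bigl(\tfrac12a_l+n_{l-1}\bigr).$$
By induction, $n_l=O_l(W^l)$ and $a_l\le W(W/2)^{l-1}+O_l(W^{l-1})$.

The points removed in forming the windows have total length at most $3(a_1+\dots+a_{L-2})$. By Step 1, every other point of $(0,s^*)$ lies in the unit interval $[s_u-1,s_u]$ of an active pair. Hence
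$$s^*\le a_{L-1}+4(a_1+\dots+a_{L-2}).$$
This gives the upper bound, and for $L=2$ it gives $s^*\le W$. □

For the last proof we need two more published results. First, a uniform limit of functions from a definable family is definable. This follows from the theorem of Marker and Steinhorn [11].

Second, we use the field $\mathbb T$ of logarithmic-exponential series of van den Dries, Macintyre and Marker [4], whose method of truncating series we also follow. Its elements are formal sums of monomials from an ordered multiplicative group $\mathfrak M$, with real coefficients and reverse well-ordered supports. It has the following properties.

- (T1) $\mathbb T$ is an elementary extension of $\mathbb R_{\rm an,exp}$.
- (T2) A subseries of an element of $\mathbb T$ belongs to $\mathbb T$, and all supports are countable (for countability see [1]).
- (T3) If $y$ has constant term $c$ and infinitesimal part $\delta$, then $\exp y=\mathfrak m\,e^c\sum_j\delta^j/j!$ for some $\mathfrak m\in\mathfrak M$. If $y$ is finite, then $\mathfrak m=1$.

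**Proof of Theorem 5.1.** The functions satisfying (ii) include the affine functions and form a vector space. This space is closed under $g\mapsto\gamma\circ g$, by adding one unit. It is closed under squaring, because $|h^{-2}(1-\gamma(hy))-y^2|\le h^2y^4/2$, and hence under products. So (i) implies (ii). Clearly (ii) implies (iii). Assume (iii).

*Step 1: parameters in $\mathbb T$.* Write the networks of the given architecture as $F(\theta,\mathbf x)$, where $\theta$ is the vector of parameters. This is a definable family, so $f$ is definable. For $t\ge1$ let $B(t)\ge16$ be the least bound on the weights that allows error at most $1/t$. Choose such parameters $\theta(t)$ definably, and put $K(t)=\log(tB(t))$.

By (iii), for each positive integer $a$ the inequality $K(t)^a<t$ holds for arbitrarily large $t$. By o-minimality it holds for all large $t$. Evaluate $\theta$ and $K$ at a positive infinite element $t$ of $\mathbb T$. Call $y\in\mathbb T$ *negligible* if $|y|<K^{-a}$ for all positive integers $a$. By (T1), $K$ is infinite, the weights $\theta$ are bounded by $e^K$, and $F(\theta,\mathbf x)-f(\mathbf x)$ is negligible for every real $\mathbf x\in[0,1]^d$.

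Let $\Gamma$ be the convex subgroup of monomials that lie between $K^{-a}$ and $K^a$ for some $a$. A series is negligible exactly when its support lies below $\Gamma$. The *components* of a series $y$ are its subseries supported on the individual cosets of $\Gamma$. Let $y^\circ$ be the component on $\Gamma$ itself.

*Step 2: the value at a point.* Fix a real $\mathbf x\in[0,1]^d$. Let $R$ be the smallest subring of $\mathbb T$ that is closed under $\gamma$ and contains the rationals, the coordinates of $\mathbf x$, and all components of the entries of $\theta$. Let $\widehat R$ be the set of series all of whose components lie in $R$. A component of a product is a finite sum of products of components, so $\widehat R$ is a ring.

We claim that if $q\in\widehat R$ and $|q|\le K$, then $\gamma(q)\in\widehat R$. Indeed, $q^2=(q^\circ)^2+\delta$, where $\delta\in\widehat R$ is negligible. So
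$$\gamma(q)=\gamma(q^\circ)\sum_j(-\delta)^j/j!\,.$$
The first factor lies in $R$, and by (T3) it is supported on one coset. By Neumann's lemma on well-ordered sets, applied in $\mathfrak M/\Gamma$, each component of the second factor is a finite rational combination of products of components of $\delta$. This proves the claim.

Define $\Omega$ layer by layer, keeping $u$ if and only if $Q_u^\Omega(\theta,\mathbf x)\le K^2$. The output of a kept unit is a product of factors $\gamma(q)$ with $|q|\le K$. By induction on the layers, $F^\Omega(\theta,\mathbf x)\in\widehat R$. Lemma 7.1 holds in $\mathbb T$ by (T1), and gives $|F-F^\Omega|\le(4Ne^K)^Le^{-K^2}$. This is negligible. Therefore
$$f(\mathbf x)=F^\Omega(\theta,\mathbf x)^\circ\in R .$$

Thus $f(\mathbf x)=g(\mathbf x,\xi)$, where $g$ is an expression formed from variables, rationals, sums, products and $\gamma$, and $\xi$ is a tuple of components of $\theta$. The pair $(g,\xi)$ may depend on $\mathbf x$. By (T2) there are only countably many such pairs.

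*Step 3: return to real parameters.* Decompose the cube into finitely many cells such that $f$ is analytic on the open ones. Let $U$ be an open box in an open cell.

Call a subset of $\mathbb R$ *thick* if it is infinite. Call a subset of $\mathbb R^d$ thick if it has a thick fibre over infinitely many values of the first coordinate. Intervals are uncountable, so by induction on $d$ every countable cover of $U$ has a thick member. Hence one pair $(g,\xi)$ satisfies $f(\mathbf x)=g(\mathbf x,\xi)$ on a thick subset of $U$.

By o-minimality and analyticity there is an integer $m$ with the following property. For every real $\xi'$ and every axis-parallel segment in $U$, the function $f-g(\cdot,\xi')$ either has fewer than $m$ zeros on the segment or vanishes on it.

Choose $m^d$ points of the thick set: take $m$ values of the first coordinate, for each of them $m$ values of the second, and so on. The finitely many equations $f(\mathbf x)=g(\mathbf x,\xi')$ at these points have the solution $\xi'=\xi$ in $\mathbb T$. By (T1) they have a real solution $\xi'$. Applying the property of $m$ to the coordinates from last to first gives $f=g(\cdot,\xi')$ on $U$. By analyticity this holds on the whole cell, and $g(\cdot,\xi')\in\mathcal G_d$.

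*Step 4: there is only one piece.* By Step 3 and continuity, there are distinct $g_1,\dots,g_r\in\mathcal G_d$ such that $f$ agrees with one of them at every point, and with each of them on some open set. Suppose that $r\ge2$. Choose a segment from an interior point of $\{f=g_1\}$, at which all the $g_i$ take different values, to an interior point of $\{f=g_2\}$.

On this segment the $g_i$ are distinct analytic functions, so they meet at only finitely many points. Between consecutive such points, $f$ equals a single $g_i$. At some interior point of the segment, $f$ must therefore pass from one $g_i$ to another. After an affine parametrization of a short subsegment by $[-1,1]$, the restriction of $f$ has a break.

Restricting the networks in (iii) to this subsegment multiplies $B_n$ by at most a constant. Theorem 3.1 gives
$$\log(1/\varepsilon_n)\le C\bigl(\log\log B_n+\log\log(1/\varepsilon_n)\bigr),$$
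which contradicts (iii). Hence $r=1$, and (i) holds. □
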